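# Thresholding before summing: optimal layer aggregation and the limits of super-resolution community detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilayer network data are usually aggregated before they are analyzed, and it is not understood which aggregation best reveals a small community that is active in only some layers. We study a community of $K=N^\beta\ll\sqrt N$ nodes planted in an unknown set of $T$ out of $L$ Erdős–Rényi layers, with all parameters polynomial in the number of nodes $N$. For every $\delta\in[0,\beta]$ we find the exact detectability exponent for statistics built from arbitrary nonlinear filters on $N^\delta$ nodes. One procedure attains it throughout: count the edges of a node set in each layer, threshold these counts, and only then sum over layers. At $\delta=\beta$ the limit holds for all tests. At $\delta=0$ it is attained in polynomial time, with exact recovery of the community. In sparse networks with edge probabilities $p$ outside and $\rho$ inside the community, the square-root dependence of $T$ on $L$ gives way to $T\approx L^{\log\rho/\log p}$, with an explicit sawtooth correction. Each tooth calls for aggregating motifs with one more edge, and no fixed motif size suffices. Summing the layers can make a community undetectable by any method even though it is recoverable in polynomial time from the original data.

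## I. Introduction

Temporal and multiplex data are naturally represented by many network layers on a common set of nodes [1]. A small group that interacts unusually often, but only at certain times, may be invisible in every single layer. One must then combine layers without knowing which of them carry the signal.

Taylor, Caceres and Mucha [2] asked how many layers such a community must occupy for aggregation to help. They found that the dominant modularity eigenvector of the summed network detects communities of size $K\gtrsim\sqrt{NLp}/[T(\rho-p)]$, so that summation helps when $T\gg\sqrt L$. They also found that thresholding the sum can reveal far smaller communities, which they called super-resolution. Their analysis concerns two particular filters followed by one particular algorithm. It leaves open how far super-resolution can go, which filter is best, and whether the scale $\sqrt L$ belongs to the problem or to the method.

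Other multilayer theory treats communities of size proportional to $N$ [3–5], or small groups present in every layer [6,7]. Planted blocks in Gaussian tensors and hypergraphs are studied in [8]. For one layer, the statistical limit is known [9]. The best polynomial-time algorithms for one sparse layer reach the *log-density* threshold of Bhaskara et al. [10], who also showed that subexponential time helps. Dhawan, Mao and Wein [11] proved that polynomials of degree $N^{o(1)}$ cannot pass that threshold. To our knowledge, no earlier work gives the computational limit when both the nodes and the layers are hidden in a sparse network.

Here we answer the three questions for communities below the $\sqrt N$ scale. One formula gives the detectability limit at every search size, from polynomial time to exhaustive search, and the limit is attained by reversing the two operations of [2]. The formula has an integer parameter $m$, the number of edges that must co-occur in a layer. Summation corresponds to $m=1$, the single-layer log-density threshold corresponds to $m\to\infty$, and every value in between is needed for some networks.

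Several ingredients have precedents. Scans of truncated counts attain statistical limits for dense bipartite graphs and Gaussian submatrices [12]. Our motif adapts the caterpillars of [10], and we find its large copies using the spread theorem of [13]. Our lower bound conditions on the absence of rare dense structures, following [11,14].

We specify the model in Sec. II. Section III states and proves the detectability limit. Section IV treats recovery and quantifies what simpler forms of aggregation lose. We conclude in Sec. V.

## II. Model

### A. Sparse Multilayer Networks with a Planted Small Community

Under the null law $\mathbb Q$, the layers $\mathbf A^{(1)},\dots,\mathbf A^{(L)}$ are independent Erdős–Rényi graphs on $N$ nodes, without self-edges and with edge probabilities $p_l\le 1/2$. Under the planted law $\mathbb P$, we choose a $K$-set of nodes $\mathcal K$ and a $T$-set of layers $\mathcal T$ uniformly and independently. Pairs inside $\mathcal K$ then have edge probability $\rho_l>p_l$ in each layer $l\in\mathcal T$. The parameters are known and the two sets are hidden. As $N\to\infty$, uniformly in $l$,
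$$
K=\lfloor N^\beta\rfloor,\quad L=\lfloor N^\lambda\rfloor,\quad T=\lfloor N^\tau\rfloor,\quad p_l=N^{-\alpha+o(1)},\quad \rho_l-p_l=N^{-\gamma+o(1)},
$$
with fixed exponents
$$
0<\beta<\tfrac12,\qquad 0<\tau\le\lambda,\qquad 0\le\alpha\le1,\qquad \gamma\ge0 .
$$
This covers layers from dense ($\alpha=0$) to bounded mean degree ($\alpha=1$), and communities from cliques to slight increases in density.

A *slot* is a node pair together with a layer, and we identify the network with its set $A$ of occupied slots. Under $\mathbb P$ we write $A=B\cup Z$. Here $B\sim\mathbb Q$, and independently $Z$ contains each slot of $\binom{\mathcal K}{2}\times\mathcal T$ with probability $\eta_l=(\rho_l-p_l)/(1-p_l)$. We put $\eta=\max_l\eta_l=N^{-\gamma+o(1)}$. For a set $S$ of slots, $v(S)$ and $t(S)$ count the nodes and layers that it touches, and $S_l$ is its part in layer $l$. We write $c$ for positive constants and $a_+=\max\{a,0\}$.

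### B. Aggregation Methods and Local Statistics

The methods of [2] start from the summation $\overline{\mathbf A}=\sum_l\mathbf A^{(l)}$. We consider two others.

(i) The *threshold-then-sum scan*. For a set $U$ of $u$ nodes, let $e_l(U)$ be the number of edges inside $U$ in layer $l$. Given thresholds $m_l$, put
$$
Y_U=\sum_{l=1}^L\mathbf 1\{e_l(U)\ge m_l\}. \tag{1}
$$
The scan reports a community if $\max_{|U|=u}Y_U$ reaches a level $s$. It runs in time $N^{u+O(1)}$.

(ii) General *$u$-local statistics*. These are sums $F=\sum_{|U|\le u}F_U$, where $F_U$ is an arbitrary function of the edges inside $U$ in all $L$ layers. They include all polynomials of degree at most $u/2$ in the entries of any entrywise-filtered network. Traces of the first $u$ powers of the modularity matrices in [2] are examples. The class is a node-based version of low coordinate degree [15].

We call a class of statistics *blind* if there is an event $G$ with $\mathbb P(G)\to1$ such that
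$$
\sup_F\frac{|\mathbb E_{\mathbb P}[F\mid G]-\mathbb E_{\mathbb Q}F|}{\sqrt{\operatorname{Var}_{\mathbb Q}F}}\to0, \tag{2}
$$
where $F$ ranges over the nonconstant members of the class. The event may depend on hidden and auxiliary variables. By Cauchy–Schwarz, conditioning on $G$ moves the mean of $F$ by $o(\sqrt{\operatorname{Var}_{\mathbb P}F})$. The two means of a statistic in a blind class therefore differ by a vanishing fraction of its larger standard deviation. This is the usual criterion for failure of low-degree methods [11,14].

## III. Detectability of Small Communities at Every Search Size

We state the limit in Sec. III A, attain it in Sec. III B, and prove the converse in Sec. III C.

### A. The Detectability Limit

For $\delta\in[0,\beta]$, let $\omega=\min\{\delta,\tau\}$ and
$$
\phi_\delta(z)=\max\{z/2,\ b_\delta z\},\qquad b_\delta=\frac{\beta-\delta}{1-\delta}.
$$
Define
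$$
\gamma^*(\delta)=\delta+\omega+\sup_{m\in\{1,2,\dots\}}\left[\frac{\tau-\omega}{m}-\phi_\delta\!\left(\frac{\lambda-\omega}{m}-\alpha+\delta+\omega\right)\right]. \tag{3}
$$

**Theorem 1.** *Fix $\delta\in[0,\beta]$.*

*(a) If $\gamma<\gamma^*(\delta)$, then a threshold-then-sum scan with $u=O(N^\delta)$ distinguishes $\mathbb P$ from $\mathbb Q$ with error probability tending to zero. Moreover, $u$-local statistics are not blind.*

*(b) If $\gamma>\gamma^*(\delta)$, then $N^{\delta+c}$-local statistics are blind for some $c>0$.*

*(c) If $\gamma>\gamma^*(\beta)$, then the total variation distance between $\mathbb P$ and $\mathbb Q$ tends to zero.*

Thus $\gamma^*(\beta)$ is the information-theoretic limit, and $\gamma^*(0)$ is attained in polynomial time. As $\tau=\lambda\to0$, they tend to the single-layer values $\min\{\beta,(\alpha+\beta)/2\}$ and $\beta\alpha$ [9–11].

To express the polynomial-time limit as a persistence, put
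$$
\tau_m=m\gamma+\max\left\{\frac{\lambda-m\alpha}{2},\ \beta(\lambda-m\alpha)\right\},\qquad \tau^*=\inf_{m\ge1}\tau_m. \tag{4}
$$
Then $\gamma^*(0)-\gamma=\sup_m(\tau-\tau_m)/m$, and these ratios tend to $\beta\alpha-\gamma$. If $\gamma<\beta\alpha$, every persistence suffices. If $\gamma>\beta\alpha$, the transition is at $T=N^{\tau^*}$.

In the latter case, $\tau_m$ is convex and piecewise linear in $m$, with a kink at $\lambda/\alpha$. When $\gamma\ge\alpha/2$ or $\lambda\le\alpha$, the minimum is at $m=1$. Otherwise it is at an integer adjacent to $\lambda/\alpha$. Writing $\theta$ for the fractional part of $\lambda/\alpha$, we obtain
$$
\tau^*=\frac{\gamma}{\alpha}\,\lambda+\min\left\{\Big(\frac\alpha2-\gamma\Big)\theta,\ (\gamma-\beta\alpha)(1-\theta)\right\}
\qquad\Big(\beta\alpha<\gamma<\frac\alpha2,\ \lambda\ge\alpha\Big). \tag{5}
$$
The required persistence is $L^{\gamma/\alpha}$ times a sawtooth factor. The exponent $\gamma/\alpha$ can lie anywhere in $(\beta,1/2)$.

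The proofs use the abbreviations
$$
y_m=\frac{\tau-\omega}{m}-\gamma+\delta+\omega,\qquad z_m=\frac{\lambda-\omega}{m}-\alpha+\delta+\omega, \tag{6}
$$
so that $\gamma^*(\delta)-\gamma=\sup_m[y_m-\phi_\delta(z_m)]$. Note that $z_m\ge-(1-\delta)$. At $\delta=0$, a fixed set of $m$ community pairs is planted together in about $N^{my_m}$ layers, and it occurs by chance in about $N^{mz_m}$ layers.

**Lemma 1.** *The function $\gamma^*$ is continuous and nondecreasing on $[0,\beta]$.*

*Proof.* For $\delta\ne\tau$, both $y_m$ and $z_m$ have the same derivative $a\in[1,2]$ in $\delta$. So $y_m-z_m/2$ increases. Since $b_\delta'=-(1-b_\delta)/(1-\delta)$, the derivative of $y_m-b_\delta z_m$ is $(1-b_\delta)[a+z_m/(1-\delta)]\ge0$. These derivatives are bounded uniformly in $m$. Taking the minimum of the two functions and then the supremum over $m$ proves the claim. ∎

### B. Thresholding before Summation Attains the Limit

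We prove Theorem 1(a). Fix $m$ such that $y=y_m$ and $z=z_m$ satisfy $y>\phi_\delta(z)$. Besides the scan, we exhibit a $u$-local statistic $F\ge0$ with
$$
\mathbb P(F\ge1)\to1,\qquad \mathbb E_{\mathbb Q}F^2\to0. \tag{7}
$$
This is incompatible with Eq. (2).

#### 1. Recurring motifs: $y>0$

Take $u=\max\{2m,\lfloor N^\delta\rfloor\}\le K$ and $n=\binom u2=N^{2\delta+o(1)}$. It suffices to choose $m_l$ and $s$ so that $Y_U\ge s$ with probability tending to one for a fixed $U\subseteq\mathcal K$, while
$$
\mathbb Q(Y_U\ge s)\le\exp(-N^{\delta+c}). \tag{8}
$$
Indeed, the number $F$ of sets with $Y_U\ge s$ then has $\mathbb E_{\mathbb Q}F^2\le N^{2u}\exp(-N^{\delta+c})\to0$.

Let $q_l$ and $q_l'$ be the probabilities that $\mathrm{Bin}(n,p_l)$ and $\mathrm{Bin}(n,\rho_l)$ are at least $m_l$. Put $\sigma=\max\{\gamma,2\gamma-\alpha\}$, so that $(\rho_l-p_l)^2/\rho_l=N^{-\sigma+o(1)}$.

*Case 1: $\sigma<\delta+\omega$.* Take $m_l=n(p_l+\rho_l)/2$ and $s=\lceil T/2\rceil$. Chernoff's bound gives $q_l,\,1-q_l'\le\exp(-N^{2\delta-\sigma+o(1)})$. Hence, for $U\subseteq\mathcal K$, most active layers pass their thresholds with probability tending to one. Under the null,
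$$
\mathbb Q(Y_U\ge s)\le(L\max_lq_l)^s\le\exp(-N^{\tau+2\delta-\sigma+o(1)}),
$$
and $\tau+2\delta-\sigma>\delta$.

If $\tau\le\delta$, the inequalities $y>0$ and $2y>z\ge\delta+\omega-\alpha$ put us in Case 1. We may therefore assume $\omega=\delta<\tau$ and $\sigma\ge2\delta$. Set
$$
\mu_0=\sum_lq_l,\qquad \Delta=T\min_l(q_l'-q_l),\qquad s=\mu_0+\Delta/2 .
$$
Given $\mathcal K$ and $\mathcal T$, the variable $Y_U$ is a sum of independent indicators. By Chernoff's bound, both requirements hold once
$$
\min\{\Delta,\ \Delta^2/\mu_0\}\ge N^{\delta+c}. \tag{9}
$$

*Case 2: $\alpha>2\delta$.* Here $\sigma\ge2\delta$ forces $\gamma\ge2\delta$. Take $m_l=m$. Then $\mu_0\le\sum_l(np_l)^m=N^{\delta+mz+o(1)}$. Considering layers with no background edge in $U$ gives
$$
q_l'-q_l\ge(1-p_l)^n\Pr[\mathrm{Bin}(n,\eta_l)\ge m]=N^{m(2\delta-\gamma)+o(1)} .
$$
So $\Delta\ge N^{\delta+my+o(1)}$, and Eq. (9) follows from $y>0$ and $2y>z$.

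*Case 3: $\alpha\le2\delta$.* Here $\sigma\ge2\delta$ forces $\nu:=2\gamma-\alpha-2\delta\ge0$. Since $m(2y-z)=2\tau-\lambda-\delta-m\nu>0$, we have $2\tau-\lambda-\nu>\delta$.

Take $m_l=\lfloor(n-1)p_l\rfloor+1$. The derivative of $\Pr[\mathrm{Bin}(n,x)\ge m_l]$ in $x$ is $n\Pr[\mathrm{Bin}(n-1,x)=m_l-1]$. By Stirling's formula, this is at least $cn/\sqrt{1+np_l}$ whenever $0\le x-p_l\le\sqrt{1+np_l}/(4n)$. Hence
$$
q_l'-q_l\ge c\min\left\{1,\frac{n(\rho_l-p_l)}{\sqrt{1+np_l}}\right\}=N^{-\nu/2+o(1)} .
$$
As $\Delta,\mu_0\le L$, the left side of Eq. (9) is at least $\Delta^2/L\ge N^{2\tau-\lambda-\nu+o(1)}$, as required.

#### 2. Rare motifs: $y\le0$

In this regime we link occurrences from different layers through shared nodes. The condition $\phi_\delta(z)<y\le0$ implies $z<0$, $\delta<\beta$, and
$$
0\le\frac{-y}{\beta-\delta}<\frac{-z}{1-\delta}\le1 .
$$
Choose a rational $x$ strictly between these two fractions. Then
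$$
g_1:=(\beta-\delta)x+y>0,\qquad g_0:=-(1-\delta)x-z>0. \tag{10}
$$

*The motif.* Choose an integer $f>2/g_0$ such that $h=xf$ and $r=f/m$ are integers and $r\ge\lceil1/x\rceil$. Let $H$ be the multigraph on nodes $0,\dots,h$ whose $j$th edge, for $1\le j\le f$, joins $\lceil jx\rceil-1$ to $\lceil jx\rceil$ and has color $j\bmod r$. Thus $H$ is a path with repeated links. Each color has $m$ edges, and parallel edges have different colors. We call node $0$ the root.

**Lemma 2.** *Any $j$ edges of $H$ touch at least $xj$ nonroot nodes. Any set $W$ of nonroot nodes meets at least $|W|/x$ edges.*

*Proof.* We claim that $W\cup\{0\}$ spans at most $|W|/x$ edges. Consider a maximal run $\{i,\dots,i'\}$ in $W$. If $i=1$, it contributes $\lfloor i'/x\rfloor$ edges. Otherwise it contributes $\lfloor i'/x\rfloor-\lfloor i/x\rfloor\le(i'-i+1)/x$ edges. This proves the claim and the first statement. The second follows by applying the claim to the complement of $W$, since $f=h/x$. ∎

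*Lifts of the motif.* Let $D$ be the largest power of two not exceeding $N^\delta$. Let $w=N^{\omega+o(1)}$ be the largest power of two not exceeding $\min\{D,T/r\}$. Given a pool of $N'$ nodes and $L'$ layers, a *lift* consists of:

- disjoint blocks of $D$ nodes, one for each node of $H$;
- disjoint blocks of $w$ layers, one for each color;
- for each edge of $H$, a perfect matching between its two node blocks, with the $D$ pairs assigned to the layers of its color, $D/w$ to each.

A lift defines a set $\Gamma$ of $fD$ slots on $u=(h+1)D$ nodes and $s=rw$ layers. Each of these layers has $M=mD/w\ge m$ slots. If $\tau>\delta$, then $M=m$ for large $N$. We run the scan with these values of $u$ and $s$ and with $m_l=M$.

A uniformly random lift satisfies, for every set $S$ of slots,
$$
\Pr[S\subseteq\Gamma]\le\xi(N',L')^{|S|},\qquad \xi(N',L')=\frac{\mathrm e^2}{Dw}\Big(\frac u{N'}\Big)^{x}\Big(\frac s{L'}\Big)^{1/M}. \tag{11}
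$$
To prove this, suppose that $S$ lies in some lift. Then $t(S)\ge|S|/M$. Also $v(S)\ge x|S|$. Indeed, an edge of $H$ carrying at least $k$ slots of $S$ has at least $k$ nodes of $S$ in each of its end blocks. We apply Lemma 2 to the set of such edges and sum over $k\ge1$.

The random blocks cover the nodes and layers of $S$ with probability at most $(u/N')^{v(S)}(s/L')^{t(S)}$. Given the blocks, each slot can arise from at most one edge of $H$. Let $(D)_j\ge(D/\mathrm e)^j$ denote the falling factorial. One edge of $H$ produces $j$ prescribed slots with probability at most
$$
\frac1{(D)_j}\cdot\frac{(D/w)^j}{(D)_j}\le\Big(\frac{\mathrm e^2}{Dw}\Big)^j,
$$
independently of the other edges. This proves Eq. (11).

*The planted network contains a lift.* We use the following theorem [13, Theorems 1.1 and 1.6]. Suppose that a random $k$-subset $\Gamma$ of a finite set, with $k\ge2$, satisfies $\Pr[S\subseteq\Gamma]\le\xi^{|S|}$ for all $S$. Then, for an absolute constant $C$, a binomial random subset of density $\min\{1,C\xi\log k\}$ contains a possible value of $\Gamma$ with probability at least $1/2$.

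Either $M=m$ or $\tau=\omega$, so $\xi(K,T)=N^{-\gamma-g_1+o(1)}$. Thus $Z$ stochastically dominates a union of $\lfloor N^{g_1/2}\rfloor$ independent subsets of the required density. It contains a lift with probability tending to one, and the node set of that lift has $Y_U\ge s$.

*The null network does not trigger the scan.* By monotonicity, we may replace each $p_l$ by $p=\max_lp_l$. Put
$$
g=-(1-\delta)x-\frac{\lambda-\omega}{M}+\alpha-\delta-\omega\ \ge g_0 .
$$
Since $sM=fD$ and $u^2/M=\Theta(Dw)$, a union bound gives
$$
\mathbb Q\big(\max_UY_U\ge s\big)\le\binom Nu\binom Ls\Big(\frac{\mathrm eu^2p}{M}\Big)^{sM}\le N^{D(1-fg+o(1))}\to0 .
$$

Finally, let $F$ count the lifts in the full pool that are contained in $A$. This statistic is $u$-local. There are at most $(\mathrm eN/D)^u(\mathrm eL/w)^s(Dw)^{fD}$ lifts, so $\mathbb E_{\mathbb Q}F\le N^{D(1-fg+o(1))}$. Moreover, $\xi(N,L)/p=N^{g+o(1)}$. For independent uniform lifts $\Gamma$ and $\Gamma'$, Eq. (11) yields
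$$
\mathbb E_{\mathbb Q}F^2=(\mathbb E_{\mathbb Q}F)^2\,\mathbb E\,p^{-|\Gamma\cap\Gamma'|}\le(\mathbb E_{\mathbb Q}F)^2\Big(1+\frac{\xi(N,L)}p\Big)^{fD}\le N^{D(2-fg+o(1))}\to0 .
$$
This establishes Eq. (7) and completes the proof of Theorem 1(a). ∎

For identical layers, the scan needs no knowledge of $K$, $T$ or $\rho$. All the null estimates above give $\binom Nu\mathbb Q(Y_U\ge s)\le N^{-cu}$. One may therefore try every affordable $u$ and each of the at most $u^2$ common thresholds, and report a community when some $Y_U$ has a binomial $p$-value below $[\binom Nu u^4\log N]^{-1}$. The false-alarm probability is $O(1/\log N)$.

### C. No Local Filter Passes the Limit

We prove Theorem 1(b,c). We use only that $B\sim\mathbb Q$ is independent of $(\mathcal K,\mathcal T,Z)$, that $\mathcal K$ and $\mathcal T$ are uniform and independent, and that
$$
\mathbb P(S\subseteq Z\mid\mathcal K,\mathcal T)\le\eta^{|S|}\,\mathbf 1\Big\{S\subseteq\tbinom{\mathcal K}2\times\mathcal T\Big\}. \tag{12}
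$$
We show that $N^\delta$-local statistics are blind whenever $\gamma>\gamma^*(\delta)$. For $\delta<\beta$, continuity of $\gamma^*$ then gives part (b).

#### 1. A cost for each layer

Fix $0<\epsilon<1/2-\beta$ with $3\epsilon\le\gamma-\gamma^*(\delta)$. Consider sets $S$ with $v(S)=v$, where $2\le v\le N^\delta$, and write $v=N^d$. In this subsection, $\omega$, $y_m$ and $z_m$ are evaluated at $d$ in place of $\delta$. Lemma 1 gives $y_m+3\epsilon\le\phi_d(z_m)$ for all $m$. All $o(1)$ terms below are uniform in $v$ and $m$.

Define $k=\beta-d+\epsilon$, $\psi(0)=0$, and
$$
\psi(m)=m(-y_m-\epsilon)_+=\big(m(\gamma-d-\omega-\epsilon)-(\tau-\omega)\big)_+ .
$$
The *cost* of $S$ is $\Psi(S)=\sum_l\psi(|S_l|)$. We call $S$ *heavy* if $\Psi(S)>kv$. The positive part is taken layer by layer, so common layers cannot compensate for rare ones. This is the source of the integer effects in Eq. (3).

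Let $\tilde b=k/(1-d)\in(0,1/2)$ and $\kappa=1/\tilde b-2>0$. The increasing function $\tilde\phi(z)=\max\{z/2,\tilde bz\}$ has inverse $y\mapsto2y-\kappa(-y)_+$. Since $z_m\ge-1$ and $0\le\tilde b-b_d\le2\epsilon$, we have
$$
y_m+\epsilon\le\phi_d(z_m)-2\epsilon\le\tilde\phi(z_m).
$$
Applying the inverse and multiplying by $m$ gives
$$
m(2y_m-z_m)-\kappa\psi(m)\le-2\epsilon m\qquad(m\ge1). \tag{13}
$$

#### 2. Heavy sets are not planted

Let $G$ be the event that $Z$ contains no heavy set on at most $N^\delta$ nodes. Suppose that $Z$ contains one on a $v$-set $U\subseteq\mathcal K$. Deleting its layers of zero cost leaves a subset of $Z$ inside $U$ with the same cost at scale $v$. We take a union bound over such subsets, using Eq. (12) and $1\le N^{\Psi-kv}$. The probability is at most
$$
\binom KvN^{-kv}\bigg(1+\sum_{m:\,\psi(m)>0}\frac{(v^2\eta)^m}{m!}N^{\psi(m)}\bigg)^{T}. \tag{14}
$$
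If $d\le\tau$, the $m$th summand is at most $(v/T)N^{-m(\epsilon-o(1))}$. If $d>\tau$, the bracket is at most $\exp(N^{d-\tau-\epsilon+o(1)})$. In both cases its $T$th power is at most $\mathrm e^v$.

Also $\binom Kv\le(\mathrm eN^{\beta-d})^v$. So Eq. (14) is at most $(\mathrm e^2N^{-\epsilon})^v$, and summing over $v$ gives $\mathbb P(G)\to1$.

#### 3. The remaining sets carry no signal

The functions
$$
\chi_S=\prod_{(ij,l)\in S}\frac{A^{(l)}_{ij}-p_l}{\sqrt{p_l(1-p_l)}}
$$
form an orthonormal basis under $\mathbb Q$. Those with $v(S)\le N^\delta$ span the $N^\delta$-local statistics. The square of the supremum in Eq. (2) is therefore
$$
\sum_{2\le v(S)\le N^\delta}\big(\mathbb E_{\mathbb P}[\chi_S\mid G]\big)^2. \tag{15}
$$
Averaging over $B$ shows that $\mathbb E_{\mathbb P}[\chi_S\mid Z]$ vanishes unless $S\subseteq Z$. In that case it lies between $0$ and $(\min_lp_l)^{-|S|/2}$. Because $G$ depends only on $Z$, heavy sets contribute nothing to Eq. (15).

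Let $\Lambda=\eta^2/\min_lp_l=N^{\alpha-2\gamma+o(1)}$. Let $\pi(S)\le(T/L)^{t(S)}$ be the probability that $\mathcal T$ contains all layers of $S$. A set that is not heavy satisfies $1\le N^{\kappa(kv-\Psi(S))}$. Up to the factor $\mathbb P(G)^{-2}$, the sets on $v$ nodes thus contribute at most
$$
\binom Nv\Big(\frac KN\Big)^{2v}N^{\kappa kv}\,\Sigma_v,\qquad \Sigma_v=\sum_S\pi(S)^2\Lambda^{|S|}N^{-\kappa\Psi(S)} .
$$
Here $S$ ranges over all sets of slots inside one fixed $v$-set, with costs taken at scale $v$. Since $\kappa k=1-2\beta+d-2\epsilon$, the factor in front of $\Sigma_v$ is at most $(\mathrm eN^{-2\epsilon})^v$. We claim that $\Sigma_v\le\mathrm e^v$.

If $d\le\tau$, we use $\pi(S)\le(T/L)^{t(S)}$ and factor over layers. By Eq. (13),
$$
\log\Sigma_v\le\frac{T^2}{L}\sum_{m\ge1}(v^2\Lambda)^mN^{-\kappa\psi(m)}=v\sum_{m\ge1}N^{m(2y_m-z_m+o(1))-\kappa\psi(m)}\le v .
$$

If $d>\tau$, then $\psi(m)=m\psi(1)$. Dividing Eq. (13) by $m$ and letting $m\to\infty$ gives $d+\tau+\alpha-2\gamma-\kappa\psi(1)\le-2\epsilon$. We now use $\pi(S)^2\le\pi(S)$, which turns the sum into an average over $\mathcal T$ of sums over sets in the layers of $\mathcal T$. Hence
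$$
\log\Sigma_v\le Tv^2\Lambda N^{-\kappa\psi(1)}\le vN^{-2\epsilon+o(1)}\le v .
$$

It follows that Eq. (15) is at most $\mathbb P(G)^{-2}\sum_{v\ge2}(\mathrm e^2N^{-2\epsilon})^v\to0$.

When $\delta=\beta$, the omitted sets have $v(S)>K$, so their coefficients vanish. Equation (15) is then the full $\chi^2$ divergence of the conditioned law of $A$ from $\mathbb Q$. All statistics are blind, and the total variation distance tends to zero. This completes the proof of Theorem 1. ∎

## IV. Recovery and the Hierarchy of Aggregation Methods

We say that a statistic has *order* $m$ if it is a polynomial of degree at most $m$ in the entries of each layer. Its total degree is unrestricted. This is the samplewise degree of [16], with layers as samples.

### A. Exact Recovery in Polynomial Time

**Theorem 2.** *If $\tau>\tau_m$, a polynomial-time algorithm that thresholds statistics of order $m$ returns exactly $\mathcal K$ with probability tending to one.*

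*Proof.* Put $\delta=0$, so that $y=y_m$ and $z=z_m$ satisfy $y>\phi_0(z)$. Condition on $\mathcal K$ and $\mathcal T$.

Suppose first that $y>0$. For each set $\mathcal M$ of $m$ disjoint node pairs, compute
$$
C_{\mathcal M}=\sum_l\prod_{ij\in\mathcal M}\big(A^{(l)}_{ij}-p_l\big).
$$
Its mean is $N^{my+o(1)}$ if all nodes of $\mathcal M$ lie in $\mathcal K$, and is zero otherwise. The summands are independent and bounded by one, with total variance at most $N^{m\max\{y,z\}+o(1)}$. We have $2y>\max\{y,z\}$. For small $\epsilon>0$, Bernstein's inequality and a union bound therefore show that, with probability tending to one, $C_{\mathcal M}>N^{my-\epsilon}$ exactly for the $\mathcal M$ inside $\mathcal K$. We return their nodes.

Now suppose that $y\le0$, and take $H$, $g_0$ and $g_1$ from Sec. III B 2. A *copy* of $H$ maps its nodes injectively to nodes and its colors injectively to layers. Let $X_i$ count the copies in $A$ with root at node $i$. This statistic has order $m$. Put $\mu=K^hT^r\eta^f=N^{fg_1+o(1)}$.

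For $i\in\mathcal K$, thin $Z$ to density $\min_l\eta_l$ and count only the copies inside it. The mean count is $\mu N^{o(1)}$. Consider pairs of copies whose common slots number $j\ge1$ and touch $v$ nonroot nodes and $t$ layers. Lemma 2 gives $v\ge xj$, and also $t\ge j/m$. Their contribution to the variance, divided by the squared mean, is at most
$$
N^{-\beta v-\tau t+\gamma j+o(1)}\le N^{-jg_1+o(1)} .
$$
There are boundedly many types of overlap. By Chebyshev's inequality, $X_i>N^{(f-1)g_1}$ with probability tending to one.

For $i\notin\mathcal K$, note that
$$
g_0+g_1=\alpha-\gamma-(1-\beta)x-(\lambda-\tau)/m>0 .
$$
In particular, $\rho_l=N^{-\gamma+o(1)}$. Classify copies by the set $W$ of nonroot nodes mapped outside $\mathcal K$ and the set $J$ of colors mapped outside $\mathcal T$. Let $j\ge1$ count the edges that meet $W\cup\{0\}$ or have a color in $J$. Then $|W|\le xj$ by Lemma 2, and $|J|\le j/m$. The expected number of copies in this class is at most
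$$
\mu N^{(1-\beta)|W|+(\lambda-\tau)|J|-(\alpha-\gamma)j+o(1)}\le\mu N^{-j(g_0+g_1)+o(1)} .
$$
By Markov's inequality, $X_i>N^{(f-1)g_1}$ with probability at most $N^{-g_0+o(1)}$.

Each node is thus misclassified with probability $o(1)$, uniformly. To remove all errors, split the layers into $R=\lceil\log N\rceil$ nearly equal windows. With probability tending to one, each window contains $(1+o(1))T/R$ active layers, so the estimates hold in each window with the same exponents. The windows are independent given $\mathcal K$ and $\mathcal T$. A majority vote misclassifies a given node with probability at most $2^R\,o(1)^{R/2}=o(1/N)$. A union bound finishes the proof. ∎

### B. Every Order Is Needed

**Theorem 3.** *If $\tau<\min_{j\le m}\tau_j$, then $N^c$-local statistics of order $m$ are blind for some $c>0$.*

*Proof.* By continuity, there are $0<c<\min\{\tau,\beta\}$ and a small $\epsilon>0$ such that $y_j+3\epsilon\le\phi_d(z_j)$ for all $d\le c$ and $j\le m$. The class is spanned by the $\chi_S$ with $v(S)\le N^c$ and all $|S_l|\le m$. We repeat Sec. III C. The bound on $\mathbb P(G)$ does not use Eq. (13). Since $d<\tau$, the bound on the restricted sum $\Sigma_v$ uses Eq. (13) only for indices up to $m$. ∎

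For example, let $\beta\alpha<\gamma<\alpha/2$ and $\lambda=m\alpha$ with $m\ge2$. Then $\tau_j=m\gamma+(m-j)(\alpha/2-\gamma)$ for $j\le m$. Throughout the interval $m\gamma<\tau<m\gamma+\alpha/2-\gamma$, order $m$ recovers the community, while local statistics of order $m-1$ are blind.

### C. What Summation Loses

**Theorem 4.** *Let $p_l=p$ and $\rho_l=\rho$ for all $l$, and fix $\delta\in[0,\beta]$. If*
$$
\tau<\gamma-\delta+\phi_\delta(\lambda-\alpha+\delta), \tag{16}
$$
*then $N^{\delta+c}$-local statistics of $\overline{\mathbf A}$ are blind for some $c>0$. If Eq. (16) holds for $\delta=\beta$, the total variation distance between the planted and null laws of $\overline{\mathbf A}$ tends to zero.*

*Proof.* For each node pair, independently apply a uniform permutation to its $L$ slots. This preserves $\overline{\mathbf A}$. The permuted background has law $\mathbb Q$ and is independent of the permuted planted set. The latter satisfies Eq. (12) with all layers active and with $\eta T/L$ in place of $\eta$. So Sec. III C applies with $(\tau,\gamma)$ replaced by $(\lambda,\gamma+\lambda-\tau)$.

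For these parameters, $y_1=\tau-\gamma+\delta$ and $z_1=\lambda-\alpha+\delta$. Also $y_1-y_m=z_1-z_m\ge0$. The slopes of $\phi_\delta$ are at most $1/2$, so $y_m-\phi_\delta(z_m)$ is largest at $m=1$. There it is negative by Eq. (16). ∎

At $\delta=0$, Eq. (16) reads $\tau<\tau_1$, and this is sharp. To see this, let $\tau>\tau_1$ and take $m=1$ in Sec. IV A. If $y>0$, that algorithm simply thresholds $\overline{\mathbf A}$. If $y\le0$, we search $\overline{\mathbf A}$ for a path whose weights are at least the link multiplicities of $H$. A planted copy of $H$ supplies one, while the expected number under $\mathbb Q$ is at most $N^{h+1}(Lp)^f=N^{1-fg_0+o(1)}\to0$.

As an illustration, take $L=N^2$ layers of bounded mean degree, with $K=N^{1/10}$ and $\rho=N^{-1/4}$. The critical persistences are as follows.

| Data | Method | Critical $T$ |
|---|---|---|
| Summation | Dominant eigenvector (formula of [2]) | $N^{1.15}$ |
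| Summation | Best local statistic, $\delta=0$ | $N^{0.75}$ |
| Summation | Any test | at least $N^{0.70}$ |
| All layers | Best local statistic, $\delta=0$ (order 2) | $N^{0.50}$ |
| All layers | Any test | $N^{0.25}$ |

At $T=N^{0.6}$, the community can be recovered exactly in polynomial time. After summation, no test does asymptotically better than guessing whether it exists.

## V. Discussion

We have determined how weak, small or short-lived a community can be and still be found by nonlinear filtering of network layers. The main conclusions are these.

- Thresholding local edge counts before summing over layers attains the limit (3) at every search size, up to and including the information-theoretic limit.
- For $\gamma>\beta\alpha$ and identical layers, summation preserves the polynomial-time exponent (4) exactly when $\tau_1\le\tau_2$. Otherwise it loses a power of $N$.
- The square-root dependence on $L$ is not universal. In the regime of Eq. (5), the exponent is $\gamma/\alpha<1/2$, up to the sawtooth.
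- No fixed order of aggregation is optimal for all networks. In that regime the best order is an integer adjacent to $\log L/\log(1/p)$, the motif size at which chance co-occurrences die out.

The scope of the lower bounds should be kept in mind. At $\delta=\beta$ they apply to every test. For $\delta<\beta$ they are theorems about local statistics, which include all polynomials of degree up to $N^\delta$. Reading them as bounds on all algorithms with running time $\exp(N^\delta)$ relies on the low-degree heuristic [17], which is unproved here and has counterexamples in other settings [18].

We have also not treated the boundary $\gamma=\gamma^*(\delta)$, where subpolynomial factors matter. Constant edge probabilities with $T\le\sqrt L$ lie on this boundary at $\delta=0$. For such probabilities every $\tau_m$ equals $\lambda/2$, so Theorems 2 and 3 still show that the $\sqrt L$ scale of [2] is sharp at every fixed order.

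Several extensions would be of interest. These include layers with heterogeneous degrees, backgrounds that are correlated in time, and layers so thin that $\alpha>1$. The exponents in our polynomial running times can be large near the limit, and it remains to be seen how closely Eq. (5) can be approached in nearly linear time.
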